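# The Limit of Feature Learning in the Proportional Regime: One Formula for Every Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest prediction risk that a rotation-equivariant learner can reach from $n\approx\psi d$ noisy samples of an arbitrary function of a Gaussian input in $\mathbb R^d$. Such learners include fully connected networks of any width and depth, trained by gradient descent from Gaussian initialization for any number of steps. The teacher only needs a bounded fourth moment. For all but countably many $\psi$, the optimal risk is given by a variational formula over one matrix. For Lipschitz teachers, a single procedure attains this risk without knowing the teacher. Both results rest on an equivalence theorem: after rounding the labels and changing a small fraction of them, the training set of any randomly rotated teacher becomes that of a smooth multi-index model with independent noise.

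## 1 Introduction

Consider learning a teacher $f^*:\mathbb R^d\to\mathbb R$ from samples
$$y_i=f^*(x_i)+\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad i\le n,$$
when $n/d\to\psi\in(0,\infty)$. In this limit, ridge regression with a rotationally invariant kernel learns at most the linear part of $f^*$. The nonlinear part $\mathsf P_{>1}f^*$ acts as extra label noise, so the risk can be computed for very general teachers [BMR21].

Ba, Erdogdu, Suzuki, Wang, Wu and Yang [BES+22] showed that feature learning breaks this barrier. For certain single-index teachers, one large gradient step on the first layer of a two-layer network brings the risk below $\|\mathsf P_{>1}f^*\|_{L^2}^2$. Later work has computed the gain for particular algorithms and for teachers with a prescribed low-dimensional structure. This leaves open what takes the place of the kernel theory once features are learned.

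> *For an arbitrary teacher, what is the exact risk that the best feature learning procedure achieves in the proportional limit?*

### 1.1 Contributions

- In Section 3 we prove a **multi-index equivalence** (Theorem 3). Given $O(d)$ samples, every teacher splits into a smooth model that depends on $O(1)$ directions and the input norm, and a remainder that acts as independent noise. The number of directions and the smoothness do not depend on the teacher or on $d$.
- In Section 4.1 we obtain the **exact optimal risk** and the mutual information for every teacher with bounded fourth moment (Theorem 4). The formula is a lower bound for all equivariant training procedures, including those with data reuse or unbounded training time.
- In Section 4.2 we construct **one learner that attains the formula for all Lipschitz teachers** (Theorem 5). It is a Bayesian mixture of multi-index models. In this regime, no fully connected architecture has an asymptotic statistical advantage over that mixture.

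### 1.2 Related Works

**Asymptotics of feature learning.** The one-step analysis of [BES+22] has been sharpened for larger learning rates [MLHD24, CPD+24, DPC+24] and continued to further steps [DKL+24, MH26]. These works concern given algorithms on single- or multi-index teachers.

**Bayes-optimal risk.** Barbier et al. [BKM+19] proved the replica formula for single-index models. Aubin et al. [AMB+18] obtained its multi-index version, with a proof under an additional hypothesis on the interpolation path. For deep teachers with i.i.d. Gaussian weights, Cui, Krzakala and Zdeborová [CKZ23] conjectured a reduction to a generalized linear model, which Camilli et al. [CTBB25] proved. These are the closest results, and each relies on a parametric form of the teacher. To our knowledge, no exact formula was available without one. The expression in Proposition 9 below is that of [AMB+18]. We prove it because we need an unconditional version in which the channel varies with $d$.

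**The cost of symmetry.** Ng [Ng04] observed that an equivariant algorithm must learn the whole orbit of its target. This yields sample lower bounds for specific targets [LZA21, WW23]. It also yields a characterization of efficient weak learning by noisy gradient descent [AB22].

## 2 Problem Setup and Basic Assumptions

**Notations.** $\Gamma$ is the standard Gaussian measure on $\mathbb R^d$, and norms of functions are taken in $L^2(\Gamma)$ unless indicated. A rotation $O\in SO(d)$ acts by $(Of)(x)=f(O^\top x)$. For a subspace $V$, $\Pi_V$ is the average of this action over $SO(V^\perp)$. If $\dim V\le d-2$, then $\Pi_Vf=\mathbb E[f\mid P_Vx,\|x\|]$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The symbol $\omega(\epsilon)$ stands for a bounded function, independent of $d$, that tends to $0$ with $\epsilon$. It may change from line to line, as may the constant $C$.

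### 2.1 Training Procedure

A learner is a possibly randomized map from training sets to functions $\hat f\in L^2(\Gamma)$. It is *equivariant* if, for every rotation $O$, its output on $(Ox_i,y_i)_{i\le n}$ has the law of $O\hat f$.

Gradient descent and SGD are equivariant whenever the input enters through a fully connected layer with i.i.d. centered Gaussian initialization [Ng04, LZA21]. Momentum, weight decay and ridge refitting of the last layer preserve this property. In particular, the estimators of [BES+22] are equivariant, with $n$ counting both of their batches. We study
$$\mathcal R_n^*=\inf_{\hat f\text{ equivariant}}\mathbb E\|\hat f-f^*\|^2 .$$

### 2.2 Main Assumptions

**Assumption 1.**
1. *Proportional limit.* $n,d\to\infty$ and $n/d\to\psi\in(0,\infty)$.
2. *Data.* The $x_i\sim\Gamma$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent, with $\sigma_\varepsilon>0$ fixed.
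3. *Teacher.* $f^*=f_d^*$ is any sequence of Borel functions with $\sup_d\|f_d^*\|_{L^4}<\infty$.

Some limit on label precision is necessary. Without noise, the distant digits of $f^*(x)$ could encode $x$, and $d$ samples would reveal the orientation of the teacher.

### 2.3 Reduction to a Random Rotation

In the *rotated model*, $O$ is Haar distributed and the teacher is $Of^*$. Write $(X,y)$ for the training set.

**Fact 1.** $\mathcal R_n^*$ is the Bayes risk of estimating $Of^*$ in the rotated model.

Indeed, an equivariant learner has the same expected risk for every rotation of $f^*$, and the posterior mean under the Haar prior is equivariant.

## 3 What Do $O(d)$ Samples Reveal About the Teacher?

### 3.1 An Inequality for Rotation Orbits

The training set carries $O(d)$ nats about $O$, which has order $d^2$ degrees of freedom. The next proposition says that this much information can only predict what is visible in boundedly many directions.

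**Proposition 2.** *Let $SO(d)$ act continuously and orthogonally on a real Hilbert space. Let $\|v\|\le1$ and $1\le m\le d/8-1$. For every probability measure $\mu$ on $SO(d)$,*
$$\|\mathbb E_{O\sim\mu}Ov\|^2\le\sup_{\dim V\le m}\|\Pi_Vv\|^2+\frac{3\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar})}{md}.$$

The bound involves neither the degree nor the smoothness of $v$. The proof maximizes the Gaussian-smoothed density of the orbit. Every tangent direction of the maximizer's own orbit is an eigenvector of one covariance operator, with a known eigenvalue. A trace bound then forces the maximizer to have a large stabilizer.

### 3.2 The Multi-index Equivalence Property

We state the equivalence for a finite label set $\mathcal Y$. This covers noiseless classification and rounded real labels.

A *channel* is a Borel map $p$ from $\mathbb R^d$ to the probability vectors in $\mathbb R^{\mathcal Y}$. In its rotated model, $y_i\sim(Op)(x_i)$. We call a channel *$K$-smooth* if it has the form
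$$\tilde p(x)=\pi(U^\top x,\|x\|),\qquad U\in\mathbb R^{d\times r},\quad U^\top U=I_r,\quad r\le K,$$
where all entries of $\pi(z,\rho)$ are at least $1/K$ and their $z$-derivatives of order at most four are bounded by $K$.

We also need a model of partial knowledge of an input. Let $\mathcal Q_d$ be the set of symmetric matrices $0\preceq Q\prec I_d$ of rank at most $\log d$. For independent $x,u\sim\Gamma$, put
$$\xi_Q=Q^{1/2}x+(I-Q)^{1/2}u,\qquad \mathcal C(Q)=-\tfrac12\log\det(I-Q)-\tfrac12\operatorname{Tr}Q .$$

**Theorem 3.** *For every finite $\mathcal Y$ and $\psi,\epsilon>0$ there are $K$ and $d_0$ with the following property. For every $d\ge d_0$ and every channel $p$, there is a $K$-smooth channel $\tilde p$ such that:*

*(a) For $n\le\psi d$, the rotated models of $p$ and $\tilde p$ can be coupled so that they have the same inputs and $\mathbb P(y_i\ne\tilde y_i)\le\epsilon$ for each $i$.*

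*(b) $\big\|\mathbb E[\,p(x)-\tilde p(x)\mid\xi_Q,\|x\|\,]\big\|\le\epsilon$ for all $Q\in\mathcal Q_d$ with $\mathcal C(Q)\le1/\epsilon$.*

*(c) If $p$ is $L$-Lipschitz, then $\pi$ is $2L$-Lipschitz in $\rho$.*

**Remark.** Part (a) concerns the data, so it also constrains suboptimal algorithms. Use the last sample as a test point. Suppose a bounded equivariant predictor changes little whenever a small fraction of its training labels is changed. Then its test losses under $p$ and $\tilde p$ nearly agree. For such algorithms, multi-index models with the norm as a covariate already produce every possible limiting test loss.

## 4 How Small Can the Prediction Risk Be?

### 4.1 A Formula for Every Teacher

For a single sample $y=f^*(x)+\varepsilon$, define
$$\mathcal J(Q)=I\big(y;x\mid\xi_Q,\|x\|\big),\qquad \mathcal E(Q)=\mathbb E\operatorname{Var}\big(f^*(x)\mid\xi_Q,\|x\|\big),$$
$$\Phi_\psi(Q)=\mathcal C(Q)+\psi\,\mathcal J(Q).$$
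The eigenvectors of $Q$ play the role of learned directions, and the eigenvalues measure how well each is learned. The candidate risk is the value of $\mathcal E$ at a minimizer of $\Phi_\psi$, with ties resolved in favor of the smaller value:
$$\mathcal E_d(\psi,\epsilon)=\inf\Big\{\mathcal E(Q):Q\in\mathcal Q_d,\ \Phi_\psi(Q)\le\inf_{\mathcal Q_d}\Phi_\psi+\epsilon\Big\}.$$
An arbitrary sequence of teachers need not converge, so we set
$$\mathcal E_-(\psi)=\lim_{\epsilon\downarrow0}\liminf_{d\to\infty}\mathcal E_d(\psi,\epsilon),\qquad \mathcal E_+(\psi)=\lim_{\epsilon\downarrow0}\limsup_{d\to\infty}\mathcal E_d(\psi,\epsilon).$$

**Theorem 4.** *Under Assumption 1, for every $\psi$,*
$$\frac1dI(O;y\mid X)=\inf_{Q\in\mathcal Q_d}\Phi_\psi(Q)+o(1).\tag{1}$$
*The functions $\mathcal E_\pm$ are nonincreasing. At every $\psi$ where both are continuous, hence at all but countably many $\psi$,*
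$$\liminf_{d\to\infty}\mathcal R_n^*=\mathcal E_-(\psi),\qquad\limsup_{d\to\infty}\mathcal R_n^*=\mathcal E_+(\psi).\tag{2}$$

The formula involves only one sample, and it selects the learnable directions itself. It requires no uniqueness assumption on the minimizer.

### 4.2 Attaining the Formula Without Knowing the Teacher

The Bayes estimator in Fact 1 knows $f^*$ up to rotation. For Lipschitz teachers, the class considered in [BES+22], this knowledge is unnecessary.

**Theorem 5.** *There is an equivariant learner $\hat f$, depending only on $\sigma_\varepsilon$, with the following property. If Assumption 1 holds and the $f_d^*$ are uniformly Lipschitz, then*
$$\mathbb E\|\hat f-f^*\|^2\le\mathcal R^*_{n'}+o(1)\qquad\text{for some }n'=(1-o(1))n .$$
*In particular, (2) holds with the expected risk of $\hat f$ in place of $\mathcal R_n^*$.*

### 4.3 Example: Hierarchical Teachers

Let $\beta,\beta_1,\dots,\beta_N$ be orthonormal, with $N\to\infty$ and $N=o(d)$. Let $G$ and $\varphi$ be fixed Lipschitz functions with $\mathbb E\varphi(z)=\mathbb Ez\varphi(z)=0$ and $\mathbb E\varphi(z)^2=1$ for $z\sim\mathcal N(0,1)$. Consider
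$$f^*(x)=G\big(\langle\beta,x\rangle,\zeta_d(x)\big),\qquad\zeta_d(x)=\frac1{\sqrt N}\sum_{j\le N}\varphi(\langle\beta_j,x\rangle).$$
For independent standard normal $\xi,u,\zeta$, let $z=\sqrt q\,\xi+\sqrt{1-q}\,u$ and $y=G(z,\zeta)+\varepsilon$.

**Corollary 6.** *For all but countably many $\psi$, $\mathcal R_n^*$ converges to $\mathbb E\operatorname{Var}(G(z,\zeta)\mid\xi)$, evaluated at the largest minimizer $q\in[0,1)$ of $\mathcal C(q)+\psi I(y;z,\zeta\mid\xi)$.*

For $G=\mu_1z+\mu_2\zeta$, the limit is $\mu_1^2(1-q)+\mu_2^2$, where
$$\frac q{1-q}=\frac{\psi\mu_1^2}{\sigma_\varepsilon^2+\mu_2^2+\mu_1^2(1-q)}.$$
This is the risk of optimally tuned ridge regression on the input. For this teacher, no equivariant feature learning procedure improves on a linear model, however slowly $N$ grows.

For $G=G_0(z)+G_1(z)\zeta$, the second term is never learned. It still enters the formula through the whole function $G_1$. Thus the unlearnable part of a teacher acts as independent noise whose law can depend on the learnable coordinates.

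## 5 Discussion and Conclusion

In the proportional limit, kernels see a teacher as a linear function plus noise. We have shown that an optimal equivariant learner sees it as a multi-index function plus noise, and we have computed the resulting risk. Three limitations remain.

- **Computation.** The learner of Theorem 5 is not efficient. Gaps between optimal and known efficient estimators already occur for single-index teachers [BKM+19].
- **Rates.** The constant $K$ comes from a regularity argument and is very large. We obtain no useful rate of convergence.
- **Symmetry.** The input is isotropic Gaussian. For learners that are not equivariant, such as convolutional networks, the lower bound holds only on average over rotations of the teacher.

## References

[AB22] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.

[AMB+18] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS 2018.

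[BES+22] J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. arXiv:2205.01445.

[BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS 2019.

[BMR21] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica 2021.

[CKZ23] H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML 2023.

[CPD+24] H. Cui et al. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.

[CTBB25] F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.

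[DKL+24] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR 2024.

[DM24] T. Dominguez, J.-C. Mourrat. *Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton–Jacobi Approach.* EMS Press, 2024.

[DPC+24] Y. Dandi et al. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.

[GWSV11] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory 2011.

[LZA21] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR 2021.

[MH26] B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.

[MLHD24] B. Moniri, D. Lee, H. Hassani, E. Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. ICML 2024.

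[Ng04] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML 2004.

[RGF90] K. Rose, E. Gurewitz, G. Fox. Statistical mechanics and phase transitions in clustering. Phys. Rev. Lett. 1990.

[Tao07] T. Tao. Structure and randomness in combinatorics. FOCS 2007.

[WW23] Z. Wang, L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.

[YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist. 1999.

## A Proof for the Multi-index Equivalence

### A.1 Rotation Orbits

The structure of large subgroups of $SO(d)$ is classical. We include a short proof of the form we need.

**Lemma 7.** *Let $1\le m\le d/8-1$. A Lie subalgebra $\mathfrak h\subset\mathfrak{so}(d)$ of codimension less than $k=(m+1)(d-m-1)$ contains $\mathfrak{so}(V^\perp)$ for some $V$ with $\dim V\le m$.*

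**Proof.** Note that $d\ge16$ and $k\le7d^2/64\le d(d-2)/8$. An invariant subspace of dimension $j$ forces codimension at least $j(d-j)$, so $j\le m$ or $j\ge d-m$. Decompose $\mathbb R^d$ into orthogonal irreducible subspaces. If all had dimension at most $m$, a partial sum would have dimension in $(m,2m]$, which is excluded. So one of them, $E$, has dimension $e=d-j$ with $j\le m$. Put $V=E^\perp$.

Let $\mathfrak h'$ be the projection of $\mathfrak h\subset\mathfrak{so}(E)\oplus\mathfrak{so}(V)$ onto $\mathfrak{so}(E)$. Let $X_1,\dots,X_c$ be a Frobenius-orthonormal basis of its orthogonal complement $\mathfrak m$ in $\mathfrak{so}(E)$. The symmetric matrix $\sum_aX_a^\top X_a$ commutes with $\mathfrak h'$, so it equals $(c/e)I$.

The map $\operatorname{ad}X_a$ is skew and sends $\mathfrak h'$ into $\mathfrak m$. Hence at least half of its squared Hilbert–Schmidt norm comes from its restriction to $\mathfrak m$. That squared norm is $e-2$, by the formula for the Killing form. Therefore
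$$(e-2)c\le2\sum_{a,b}\|[X_a,X_b]\|_F^2\le8\sum_{a,b}\|X_aX_b\|_F^2=8c^2/e .$$
If $c>0$, the codimension of $\mathfrak h$ is at least $je+e(e-2)/8\ge d(d-2)/8$, a contradiction.

Thus $\mathfrak h'=\mathfrak{so}(E)$, and $\mathfrak h\cap\mathfrak{so}(E)$ is an ideal of this simple algebra. The ideal is nonzero because $\dim\mathfrak h>\dim\mathfrak{so}(V)$. ∎

**Proof of Proposition 2.** By the Peter–Weyl theorem, $v$ is a limit of its projections onto finite-dimensional invariant subspaces. These projections do not increase $a:=\sup_V\|\Pi_Vv\|^2$. So we may assume that the space is finite-dimensional.

Let $t=7md/8$, so that $t<k$. Let $g_*$ maximize
$$Z(g)=\mathbb E_{\mathrm{Haar}}\exp\big(-\tfrac t2\|Ov-g\|^2\big).$$
Write $\mathsf m(g)$ and $\Sigma(g)$ for the mean and covariance of $Ov$ under Haar measure tilted by $e^{t\langle Ov,g\rangle}$. Stationarity gives $\mathsf m(g_*)=g_*$, and the derivative of $\mathsf m$ is $t\Sigma$. These two identities are familiar from deterministic annealing [RGF90].

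Since $\mathsf m$ is equivariant, every point in the orbit of $g_*$ is a fixed point. Differentiating along the orbit shows that each tangent vector at $g_*$ is an eigenvector of $\Sigma(g_*)$ with eigenvalue $1/t$. The orbit therefore has dimension at most $t\operatorname{Tr}\Sigma(g_*)\le t<k$.

By Lemma 7, $g_*=\Pi_Vg_*$ for some $V$ with $\dim V\le m$. The same holds for each $O^{-1}g_*$, with a rotated subspace. Hence $\|Ov-g_*\|^2\ge\|v\|^2-a$ for all $O$, and
$$\log Z(g)\le\log Z(g_*)\le-\tfrac t2(\|v\|^2-a)\qquad\text{for all }g.$$
For $g=\mathbb E_\mu Ov$, the Gibbs variational principle gives
$$-\tfrac t2(\|v\|^2-\|g\|^2)=-\tfrac t2\mathbb E_\mu\|Ov-g\|^2\le\mathrm{KL}(\mu\|\mathrm{Haar})+\log Z(g).$$
So $\|g\|^2\le a+2\,\mathrm{KL}(\mu\|\mathrm{Haar})/t$. ∎

### A.2 Useful Lemmas

**Lemma 8.**

*(i) If $\dim V\le d/2$, the law of $(P_Vx,\|x\|)$ is within $C\sqrt{\dim V/d}$ in total variation of the product of its marginals. A change of law by $\delta$ in total variation moves the conditional expectations of a bounded function by $O(\sqrt\delta)$ in $L^2$.*

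*(ii) Let $V_\delta$ be spanned by the eigenvectors of $Q$ with eigenvalue above $\delta^2$. Then*
$$\|\mathbb E[h\mid\xi_Q]\|^2\le\|\mathbb E[h\mid P_{V_\delta}x]\|^2+\delta^2\|h\|^2 .$$
*If $\mathcal C(Q)\le T$, then $\dim V_\delta\le4T/\delta^4$ and $\|Q\|\le1-e^{-1-2T}$.*

*(iii) If $y,y'\in\mathcal Y^n$ satisfy $\mathbb P(y_i\ne y_i')\le\epsilon$ for all $i$, then $|H(y\mid\mathcal G)-H(y'\mid\mathcal G)|\le n\omega(\epsilon)$ for every $\sigma$-field $\mathcal G$.*

**Proof.** (i) In $\|x\|^2=\|P_Vx\|^2+\chi^2_{d-\dim V}$, replace the first term by an independent copy. This shifts a unimodal density of height $O(d^{-1/2})$ by $O(\sqrt{\dim V})$ on average. For the second claim, a conditional expectation minimizes the squared error over bounded measurable functions. The minimizer under one law is an $O(\delta)$-minimizer under the other.

(ii) Expand $h$ in Hermite polynomials in an eigenbasis of $Q$. Conditioning preserves their orthogonality and multiplies the squared norm of the polynomial with multi-index $\alpha$ by $\prod_jq_j^{\alpha_j}$. The last two bounds follow from $-\log(1-q)-q\ge\max\{q^2/2,-\log(1-q)-1\}$.

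(iii) Apply Fano's inequality to each coordinate. ∎

### A.3 Proof of Theorem 3

Fix a small $\delta>0$ and an integer $m\ge\max\{6\psi\log|\mathcal Y|/\delta^2,\ 4/(\epsilon\delta^4)\}$. All $o(1)$ terms below are uniform in $p$. The first two steps use the energy increment method of regularity lemmas [Tao07].

**Step 1: Choice of directions.** Start with any line $U$. As long as some $V\supset U$ has $\dim V\le\dim U+m$ and $\|\Pi_Vp-\Pi_Up\|>\delta$, replace $U$ by $V$. Each round increases $\|\Pi_Up\|^2\le1$ by more than $\delta^2$. The process therefore stops at $r=\dim U\le1+m/\delta^2$. With $h_1=p-\Pi_Up$,
$$\|\Pi_Vh_1\|\le\delta\qquad\text{whenever }V\supset U,\ \dim V\le r+m.\tag{3}$$
We also write $U$ for an orthonormal basis matrix of this subspace.

**Step 2: Choice of scale.** For $\theta$ uniform on the unit sphere of $U^\perp$, put
$$\pi_0(z,\rho)=\mathbb E_\theta\,p\Big(Uz+\sqrt{\max\{\rho^2-\|z\|^2,\,3\rho^2/4\}}\;\theta\Big).$$
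Then $\Pi_Up(x)=\pi_0(U^\top x,\|x\|)$ with probability $1-o(1)$. If $p$ is $L$-Lipschitz, then $\pi_0$ is $2L$-Lipschitz in $\rho$.

Expand $\pi_0$ in Hermite polynomials of $z$ under $\mathcal N(0,I_r)\otimes\chi_d$. Step 3 specifies a map $\ell\mapsto\ell'>\ell$ that does not depend on $p$ or $d$. Iterate this map from $\ell=1$. Among the first $\lceil\delta^{-2}\rceil$ intervals $(\ell,\ell']$, one carries a part of $\pi_0$ of norm at most $\delta$. Fix that interval and set
$$\pi=(1-\delta)T_{\delta/\ell}\,\pi_0+\delta\,\mathrm{Unif}(\mathcal Y),\qquad h_2=\pi_0-\pi .$$
Here $T_\tau$ is the Ornstein–Uhlenbeck semigroup in $z$, which multiplies degree $j$ by $e^{-\tau j}$.

The channel $\tilde p(x)=\pi(U^\top x,\|x\|)$ is $K$-smooth for some $K$ independent of $p$ and $d$, and it satisfies (c). Viewing $h_2$ as a function of $x$, we have
$$p=\tilde p+h_1+h_2+o_{L^2}(1).$$

The function $h_2$ is bounded by $2$, and its part of degree at most $\ell'$ has norm at most $4\delta$. So if $z,z'$ are jointly Gaussian and standard, with cross-covariance $B$, and $\rho$ is independent of them, then
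$$\mathbb E\langle h_2(z,\rho),h_2(z',\rho)\rangle\le16\delta^2+4\|B\|^{\ell'}.\tag{4}$$

**Step 3: The remainders cannot be predicted.** Let $\Theta=OU$. Round each column of $\Theta$ to a net of the sphere, and call the resulting matrix $S$. Take the net fine enough that
$$\|O\tilde p-\pi(S^\top\cdot,\|\cdot\|)\|\le\delta.\tag{5}$$
Let $\mathcal F_i$ be generated by $S$ and the first $i-1$ samples. Then
$$I(\Theta;\mathcal F_i)\le H(S)+n\log|\mathcal Y|\le K_1d,$$
where $K_1$ depends on $\ell$ but not on $\ell'$.

Given $\Theta$, the rotation $O$ is uniform on a coset of $SO(U^\perp)$. The samples carry at most $n\log|\mathcal Y|$ nats about it. Apply Proposition 2 to this subgroup and the posterior, and use (3). Since $S$ is a function of $\Theta$, Jensen's inequality gives
$$\mathbb E\|\mathbb E[Oh_1\mid\mathcal F_i]\|^2\le\delta^2+\frac{3n\log|\mathcal Y|}{m(d-r)}\le2\delta^2 .$$

Next let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\mathcal F_i$. By Lemma 8(i) and (4),
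$$\mathbb E\|\mathbb E[Oh_2\mid\mathcal F_i]\|^2\le16\delta^2+4\,\mathbb E\|\Theta^\top\Theta'\|^{\ell'}+o(1).$$
If $\|\Theta^\top\Theta'\|\ge1-\kappa$, then for some $a$ in a fixed $\sqrt\kappa$-net of $S^{r-1}$, the vector $\Theta a$ lies within $3\sqrt\kappa$ of the range of $\Theta'$. For *independent* uniform frames and large $d$, this event has probability at most $(C\kappa)^{d/4}$, with $C$ absolute. Since $I(\Theta;\Theta')\le K_1d$, data processing bounds its actual probability by
$$\frac{K_1d+\log2}{(d/4)\log(1/(C\kappa))}.$$
Choose $\kappa\le e^{-1-2/\epsilon}$ so that this is at most $\delta^2$. Then choose $\ell'>\ell$ with $(1-\kappa)^{\ell'}\le\delta^2$. This defines the map used in Step 2.

Together with (5), these bounds show that the predictive channel $q_i=\mathbb E[Op\mid\mathcal F_i]$ satisfies
$$\mathbb E\|q_i-\pi(S^\top\cdot,\|\cdot\|)\|^2\le C\delta^2.\tag{6}$$

**Step 4: The coupling.** Draw a Haar rotation $O'$, let $S$ be the rounding of $O'U$, and draw the inputs. For $i=1,\dots,n$, draw $(y_i,\tilde y_i)$ from a maximal coupling of $q_i(x_i)$ and $(O'\tilde p)(x_i)$. Here $q_i$ is evaluated at $S$ and the previous pairs $(x_j,y_j)$.

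By the chain rule for conditional laws, $(X,y)$ and $(X,\tilde y)$ follow the two rotated models. By (5) and (6), $\mathbb P(y_i\ne\tilde y_i)\le C\sqrt{|\mathcal Y|}\,\delta$. This proves (a) for small $\delta$.

**Step 5: Part (b).** Since $Q$ has rank at most $\log d$, Lemma 8(i) lets us treat $\|x\|$ as independent of the projection of $x$ onto $U+\operatorname{range}Q$, at cost $o(1)$. We first replace $h_1$ by its conditional expectation given these two variables.

We have $\dim V_\delta\le m$, so Lemma 8(ii) and (3) bound the contribution of $h_1$ by $C\delta$. The squared contribution of $h_2$ is the left side of (4) with $B=U^\top QU$. Since $\|B\|\le1-\kappa$, it is at most $20\delta^2$. This proves (b) for small $\delta$. ∎

## B Proof for Smooth Multi-index Channels

**Proposition 9.** *Fix $\mathcal Y,r,K$ and let $n/d\to\psi$. For each $d$, let $\pi$ satisfy the bounds of a $K$-smooth channel. Let $W\in\mathbb R^{d\times r}$ and $g_i\in\mathbb R^d$ be standard Gaussian, let the $\rho_i$ be i.i.d., all independent, and let $y_i\sim\pi(W^\top g_i/\sqrt d,\rho_i)$. Then*
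$$\frac1dH\big(y\mid(g_i,\rho_i)_{i\le n}\big)=\min_{0\preceq Q\prec I_r}\{\mathcal C(Q)+\psi H_\pi(Q)\}+o(1).$$
*Here $H_\pi(Q)=H(y\mid\xi,\rho)$ for one label $y\sim\pi(Q^{1/2}\xi+(I-Q)^{1/2}u,\rho)$, with independent $\xi,u\sim\mathcal N(0,I_r)$.*

We add one input coordinate at a time, as in the cavity method. We then use a contact point argument from the Hamilton–Jacobi approach to inference [DM24].

### B.1 The Interpolating Model

Fix $\eta\in(0,1)$, and let $w_k$ be the rows of $W$. For $0\le j\le d$ and $0\preceq A\preceq(1+2\eta-j/d)I$, draw $y_i\sim\pi(z_i,\rho_i)$ with
$$z_i=\frac1{\sqrt d}\sum_{k\le j}g_{ik}w_k+b_i+u_i,\qquad b_i\sim\mathcal N(0,A),\quad u_i\sim\mathcal N\big(0,(1+3\eta-\tfrac jd)I-A\big).$$
The observed covariates are $(g_{ik})_{k\le j}$, $b_i$ and $\rho_i$. We omit $\rho_i$ from the notation.

Let $Z$ be the conditional probability of $y$ given the covariates, and put $H_j(A)=-\mathbb E\log Z$. Write $\langle\cdot\rangle$ for the posterior mean given the covariates and $y$. Let $s\in\mathbb R^{n\times r}$ have rows $\nabla\log\pi_{y_i}(z_i)/\sqrt d$, so that $\|s\|_F\le C$. Define
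$$M=\langle s\rangle^\top\langle s\rangle,\qquad\Delta=\mathbb E\|\operatorname{Cov}_{\rm post}(\operatorname{vec}s)\|_F^2,\qquad\mathcal C^*(M)=\tfrac12\operatorname{Tr}M-\tfrac12\log\det(I+M).$$

**Lemma 10.** *The following hold uniformly over admissible arguments, for $0<\delta\le1$.*

*(i) $\nabla H_j(A)=-\frac d2\mathbb EM$, and $\mathbb EM$ is nondecreasing in $A$ in the semidefinite order.*

*(ii) $\int_0^\delta\Delta(j,A+aI)\,da\le C/d$.*

*(iii) $\mathbb E\|M-\mathbb EM\|\le C\big(\mathbb E\operatorname{Tr}M(j,A+\delta I)-\mathbb E\operatorname{Tr}M(j,A)\big)^{1/2}+C/(\delta\sqrt d)$.*

*(iv) $|H_{j+1}(A)-H_j(A)+\mathbb E\,\mathcal C^*(M)|\le\omega(\Delta)+o(1)$, where $M$ and $\Delta$ are taken at $(j,A)$.*

**Proof.** *Parts (i) and (ii).* Fix $0\preceq B\preceq I$. Realize the models $A+aB$ on one space by gradually revealing part of $u$, so that the rows of $b$ move as Brownian motions of covariance $B$. The variables $z,y,s$ stay fixed. Hence $\langle s\rangle_a$ is a martingale and $\mathbb EM_a$ increases.

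For each fixed value of the labels, $Z_a$ is a martingale in the filtration of the covariates, and $\nabla_b\log Z_a=\sqrt d\,\langle s\rangle_a$. Conditioning on $y$ adds the drift $(\nabla_b\log Z_a)B$ to $b$. Itô's formula gives
$$\log Z_\delta-\log Z_0=\frac d2\int_0^\delta\operatorname{Tr}(BM_a)\,da+N_\delta,\qquad\mathbb EN_\delta=0,\quad\mathbb EN_\delta^2\le Cd.\tag{7}$$
This proves (i).

For $B=I$, the quadratic variation of the martingale $\nabla_b\log Z_a$ gives
$$d\,\partial_a\mathbb E\operatorname{Tr}M_a=\mathbb E\|\nabla_b^2\log Z_a\|_F^2 .$$
This Hessian is $d\operatorname{Cov}_{\rm post}(\operatorname{vec}s)$ plus a block diagonal matrix with bounded blocks. So $\Delta\le(2\,\partial_a\mathbb E\operatorname{Tr}M_a+C)/d$. Integration gives (ii).

*Part (iii).* Given $W$, the samples are independent. Changing one of them changes $\log Z$ by at most $\log K$, so $\operatorname{Var}(\log Z\mid W)\le Cd$. Replacing $W$ by $W'$ changes each label with probability at most $C\|W-W'\|_F/\sqrt d$. Thus $\mathbb E[\log Z\mid W]$ is $C\sqrt d$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{Var}\log Z\le Cd$.

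By (7), $\delta^{-1}\int_0^\delta\operatorname{Tr}(BM_a)\,da$ is within $C/(\delta\sqrt d)$ of its mean in $L^1$. The martingale property gives
$$\mathbb E\|M_a-M_0\|\le C\big(\mathbb E\operatorname{Tr}M_\delta-\mathbb E\operatorname{Tr}M_0\big)^{1/2}\qquad(a\le\delta).$$
Use monotonicity to replace $B$ by $I$ on the right. Letting $B$ range over a fixed spanning set proves (iii).

*Part (iv).* Write $z_i=z_i^0+u_i'/\sqrt d$ in model $j$, and $z_i=z_i^0+g_iw/\sqrt d$ in model $j+1$. Here the $u'_i$ are standard Gaussian, $g\in\mathbb R^n$ is the new input column, and $w$ is the new row. In model $j$, take $(g,w)$ independent of everything else. With $L=Z_{j+1}/Z_j$,
$$H_{j+1}-H_j=-\mathbb E_j[L\log L]-(\mathbb E_{j+1}-\mathbb E_j)\log Z_j.\tag{8}$$
Put $\bar\pi(z)=\mathbb E\pi(z+u'/\sqrt d)$.

We first show that the last term of (8) is $o(1)$. Since $|\log Z_j|\le Cd$, we may restrict to $\|w\|\le\log d$. Condition on $z^0$, $w$ and the old covariates, and integrate out $g$. The labels of model $j+1$ then have density $\prod_i(1+e_i)$ relative to those of model $j$. The $e_i$ are independent and centered, and
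$$e_i=\frac{\operatorname{Tr}\big[(ww^\top-I)\nabla^2\pi_{y_i}(z_i^0)\big]}{2d\,\bar\pi_{y_i}(z_i^0)}+O\Big(\frac{\log^4d}{d^2}\Big).$$
Up to an $L^2$ error of $O(\log^4d/d)$, the density is $1$ plus the sum of the leading terms. That sum averages to zero over $w$, apart from a negligible truncation error. The conditional variance of $\log Z_j$ is $O(d)$ by bounded differences. Cauchy–Schwarz now bounds the last term of (8) by $O(\log^4d/\sqrt d)$.

Next, $L$ is the conditional expectation, given the covariates, $y$ and $g$, of
$$\mathcal L=\prod_i\frac{\pi_{y_i}(z_i^0+g_iw/\sqrt d)}{\bar\pi_{y_i}(z_i^0)}.$$
Expand $\log\mathcal L$ to second order. Because $\sum_y\nabla^2\pi_y=0$, the terms containing $\nabla^2\pi/\pi$ sum to $O_{\mathbb P}(d^{-1/2})$. Hence
$$\log\mathcal L=\log\mathcal L'+o_{\mathbb P}(1),\qquad\mathcal L'=\exp\big(g^\top sw-\tfrac12\|sw\|^2\big).$$

Under model $j+1$ and given $(z^0,g,w)$, $\log\mathcal L$ is a sum of independent terms. Their means and variances are at most $C(|g_i|\|w\|/\sqrt d+1/d)^2$. So $\mathbb E_j[\mathcal L\log_+^2\mathcal L]\le C$. The same bound holds for $\mathcal L'$, and by convexity for conditional expectations of either. Both variables have mean one, so uniform integrability gives $\mathbb E_j|\mathcal L-\mathcal L'|\to0$.

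Let $\mathcal L''$ be $\mathcal L'$ with $s$ replaced by $\langle s\rangle$. For independent posterior draws $s^1,s^2$,
$$\mathbb E_g\big(\langle\mathcal L'\rangle-\mathcal L''\big)^2=\big\langle e^{w^\top s^{1\top}s^2w}\big\rangle-2\big\langle e^{w^\top s^{1\top}\langle s\rangle w}\big\rangle+e^{w^\top Mw}.$$
Both $s^{1\top}s^2$ and $s^{1\top}\langle s\rangle$ are bounded and within $\omega(\Delta)$ of $M$ in $L^2$. Use this for $\|w\|\le T$. The region $\|w\|>T$ contributes at most $2\mathbb P(\|w\|>T)$ in $L^1$.

It follows that $L$ is within $\omega(\Delta)+o(1)$ of $L''=\mathbb E_w\mathcal L''$ in $L^1$. The $\log_+^2$ bound, which also holds for $L''$, transfers this closeness to $\mathbb E[L\log L]$. Finally, $L''$ is the density of $\mathcal N(0,I+\langle s\rangle\langle s\rangle^\top)$ relative to $\mathcal N(0,I_n)$. Therefore $\mathbb E_g[L''\log L'']=\mathcal C^*(M)$. ∎

### B.2 Proof of Proposition 9

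By Lemma 10(i) and (iv), $H_j(A)/d$ is uniformly Lipschitz in $(j/d,A)$. It suffices to work along a subsequence on which it converges uniformly to a function $F(t,A)$. Along positive semidefinite directions, $F(t,\cdot)$ is concave and nonincreasing. For $t<1$, define
$$G(t)=\min_{-\eta I\preceq Q\prec I}\big\{F(t,\eta I+(1-t)Q)+(1-t)\,\mathcal C(Q)\big\}.$$

Raising a negative eigenvalue of $Q$ lowers the objective, so minimizers satisfy $Q\succeq0$ and are interior points. Since $F$ is Lipschitz, they also satisfy $Q\preceq(1-c)I$, with $c>0$ independent of $t$. Thus $G$ extends to a Lipschitz function on $[0,1]$, with $G(1)=F(1,\eta I)$. We show that $G$ is constant.

Fix $t\in(0,1)$ and a minimizer $Q$. Put $A=\eta I+(1-t)Q$ and $M_*=(I-Q)^{-1}-I$. For $B\succeq0$, the concave function $a\mapsto F(t,A+aB)$ is touched from below at $0$ by a smooth function of slope $-\frac12\operatorname{Tr}(BM_*)$. It is therefore differentiable there, with that slope.

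Derivatives of concave functions lie between their difference quotients. So, by uniform convergence and Lemma 10(i), each $\kappa>0$ admits a neighborhood of $(t,A)$ on which $\|\mathbb EM-M_*\|\le\kappa$ for all large $d$. By Lemma 10(iii), on a smaller neighborhood,
$$\mathbb E\|M-M_*\|\le C\sqrt\kappa+o(1).$$

Sum Lemma 10(iv) over $j$, and average over shifts of the matrix argument by $aI$ with $a\in[0,\delta]$. By Lemma 10(ii), the average error vanishes as $d\to\infty$. Then let $\delta\to0$. This shows that near $(t,A)$, the difference quotients of $F$ in $t$ equal $-\mathcal C^*(M_*)+O(\sqrt\kappa)$.

Since $\kappa$ is arbitrary, $F$ is differentiable at $(t,A)$, with $\partial_tF=-\mathcal C^*(M_*)$ and $\nabla_AF=-M_*/2$. Wherever $G$ is differentiable, the envelope argument gives
$$G'(t)=-\mathcal C^*(M_*)+\tfrac12\operatorname{Tr}(M_*Q)-\mathcal C(Q)=0,$$
because $M_*Q+Q=M_*$. Hence $G(1)=G(0)$.

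Removing the extra Gaussian fields of total variance $3\eta$ changes each label with probability $O(\sqrt\eta)$. By Lemma 8(iii), $G(1)$ and $G(0)$ are within $\omega(\eta)+o(1)$ of the two sides of the proposition. Let $\eta\to0$. ∎

## C Proof for the Prediction Risk

### C.1 Mutual Information

**Finite labels.** We claim that for any sequence of channels on a fixed set $\mathcal Y$,
$$\frac1dH(y\mid X)=\inf_{Q\in\mathcal Q_d}\big\{\mathcal C(Q)+\psi H(y_1\mid\xi_Q,\|x_1\|)\big\}+o(1).\tag{9}$$
The left side refers to the rotated model and the right side to one unrotated sample.

Only matrices with $\mathcal C(Q)\le\psi\log|\mathcal Y|$ matter. Replace $p$ by the channel $\tilde p$ of Theorem 3, applied with $\psi+1$. The left side changes by $\omega(\epsilon)$, by part (a) and Lemma 8(iii). The right side changes by $\omega(\epsilon)$, by part (b) and the uniform continuity of entropy. Pass to a subsequence with constant $r$.

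On the right, Lemma 8(i) replaces the conditional entropy by $H_\pi(U^\top QU)+o(1)$. Eigenvalue interlacing gives $\mathcal C(Q)\ge\mathcal C(U^\top QU)$, with equality when $Q$ is supported on $U$. So the infimum is that of Proposition 9.

On the left, write $x_i=\rho_ig_i/\|g_i\|$ with independent $\rho_i\sim\chi_d$, and write $\Theta=W(W^\top W)^{-1/2}$. Then $\Theta^\top x_i-W^\top g_i/\sqrt d\to0$ in probability. Since $\pi$ is Lipschitz in $z$, Lemma 8(iii) reduces the left side to that of Proposition 9. Letting $\epsilon\to0$ proves (9).

Subtracting $\psi H(y_1\mid x_1)$ from both sides gives (1) for finite labels.

**Gaussian noise.** Take refining finite partitions of $\mathbb R$ into intervals that together generate the Borel sets. Write $[y]$ for the cell containing $y$. For $\nu_t=\mathcal N(t,\sigma_\varepsilon^2)$, put
$$e(t)=\mathrm{KL}(\nu_t\|\nu_0)-\mathrm{KL}([\nu_t]\|[\nu_0])\in[0,\,t^2/(2\sigma_\varepsilon^2)].$$
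This is the mean divergence between the two laws conditioned on the cell. As the partition is refined, $e\to0$ locally uniformly by Dini's theorem. The fourth moment bound then gives $\sup_d\mathbb Ee(f^*(x))\to0$.

Using $\nu_0(\cdot\mid[y])$ as a reference law,
$$0\le I(O;y\mid X)-I(O;[y]\mid X)=I(O;y\mid[y],X)\le n\,\mathbb Ee(f^*(x)).\tag{10}$$
In the same way, rounding changes $\mathcal J(Q)$ by at most $\mathbb Ee(f^*(x))$. This proves (1).

**Two noise levels.** Let $I(a,b)$ be the information about $O$ in $a$ ordinary samples and $b$ *weak* samples, whose noise variance is $1/\gamma>\sigma_\varepsilon^2$. Let $\mathcal J_\gamma$ be the analogue of $\mathcal J$ for a weak sample. For $a,b=O(d)$,
$$\frac1dI(a,b)=\inf_Q\Big\{\mathcal C(Q)+\frac ad\mathcal J(Q)+\frac bd\mathcal J_\gamma(Q)\Big\}+o(1).\tag{11}$$
To see this, round both kinds of label, and include in each label an independent random flag that selects its noise level. The counts of the two kinds fluctuate by $O(\sqrt d)$, which changes the information by $O(\sqrt d)$. Then apply (9) and (10).

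### C.2 Proof of Theorem 4

It remains to prove (2). We extract the risk from weak samples, following [BKM+19].

For a variable $F$ observed in Gaussian noise at signal-to-noise ratio $\gamma$, the derivative of the information is half the minimum mean squared error. The derivative of that error is $-\mathbb E[\operatorname{Var}(F\mid\text{observation})^2]\ge-\mathbb EF^4$ [GWSV11]. Applied conditionally, these identities give
$$\iota:=I(n,1)-I(n,0)=\tfrac\gamma2\mathcal R_n^*+O(\gamma^2),\qquad\mathcal J_\gamma(Q)=\tfrac\gamma2\mathcal E(Q)+O(\gamma^2).\tag{12}$$
Samples are independent given $O$, so the information in a new sample decreases as more data are observed. Fix $\kappa\in(0,\psi)$ and put $b=\lfloor\kappa d\rfloor$.

**Lower bound.** Let $Q_1$ minimize $\Phi_\psi+\kappa\mathcal J_\gamma$ up to $o(1)$. Since $\mathcal J_\gamma\le C$, it is a $C\kappa$-minimizer of $\Phi_\psi$. By (11),
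$$b\iota\ge I(n,b)-I(n,0)\ge b\,\mathcal J_\gamma(Q_1)-o(d).$$
With (12), this gives
$$\mathcal R_n^*\ge\mathcal E_d(\psi,C\kappa)-C\gamma-o(1).\tag{13}$$

**Upper bound.** A weak sample can be produced from an ordinary one by adding noise. So for any $\epsilon$-minimizer $Q_2$ of $\Phi_{\psi-\kappa}$,
$$b\iota\le I(n-b,b)-I(n-b,0)\le b\,\mathcal J_\gamma(Q_2)+\epsilon d+o(d).$$
With (12), this gives
$$\mathcal R_n^*\le\mathcal E_d(\psi-\kappa,\epsilon)+\frac{2\epsilon}{\kappa\gamma}+C\gamma+o(1).\tag{14}$$

Take the lower or upper limit in $d$. In (13), let $\kappa,\gamma\to0$. In (14), let $\epsilon\to0$ and then $\gamma\to0$. For every $\kappa\in(0,\psi)$ we obtain
$$\mathcal E_-(\psi)\le\liminf\mathcal R_n^*\le\mathcal E_-(\psi-\kappa),\qquad\mathcal E_+(\psi)\le\limsup\mathcal R_n^*\le\mathcal E_+(\psi-\kappa).$$
This proves monotonicity, and it proves (2) at continuity points. ∎

### C.3 Proof of Theorem 5

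We bound the redundancy of a mixture and convert it to a risk bound, as in [YB99].

**The mixture.** Fix a partition as in Appendix C.1, with set of cells $\mathcal Y$. For each $r$, take a countable family of continuous maps from $\mathbb R^r\times\mathbb R$ to probability vectors on $\mathcal Y$ that is dense for locally uniform convergence. Include their rational mixtures with the uniform vector. Enumerate all these maps as $\pi^1,\pi^2,\dots$.

Let $P_k$ be the law of the labels given the inputs in the rotated model of $x\mapsto\pi^k(U^\top x,\|x\|-\sqrt d)$. If $r>d$, use uniform labels instead. Put $P^{\rm mix}=\sum_k2^{-k}P_k$.

**Redundancy.** Suppose that $f^*$ is $L$-Lipschitz, $\|f^*\|_{L^4}\le L$ and $d/L\le n\le Ld$. The channel $p$ of $[y]$ is then Lipschitz, with a constant independent of $d$. By Theorem 3, the corresponding maps $\pi$ are equicontinuous in both arguments.

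The vector $(U^\top x,\|x\|-\sqrt d)$ is tight. For rational $\epsilon$, the Arzelà–Ascoli theorem therefore gives a $k_0$, independent of $f^*$ and $d$, such that some $k\le k_0$ has two properties:

- All entries of $\pi^k$ are at least $\epsilon/|\mathcal Y|$.
- Labels drawn from $P_k$ can be coupled to $[y]$ with mismatch probability at most $3\epsilon$ per sample.

Changing one label changes $\log P_k$ by at most $\log(|\mathcal Y|/\epsilon)$. With Lemma 8(iii), this yields
$$-\mathbb E\log P^{\rm mix}([y]\mid X)\le k_0\log2+H([y]\mid X)+3n\epsilon\log(|\mathcal Y|/\epsilon)+n\omega(\epsilon).$$
Since $\epsilon$ is arbitrary, the divergence of the law of $[y]$ from $P^{\rm mix}$ is $o(n)$, uniformly over these teachers.

**The learner.** Extend $P^{\rm mix}$ to real labels by drawing $y_i$ from $\nu_0$ conditioned on its cell. Let $q_i^{\rm mix}$ and $q_i$ be the predictive laws of $y_i$ given $x_i$ and the earlier samples, under the mixture and under the true rotated model. The chain rule and convexity give
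$$\sum_{i\le n}\mathbb E\,\mathrm{KL}(q_i\|q_i^{\rm mix})\le o(n)+n\,\mathbb Ee(f^*(x)).$$

Choose $i$ uniformly among the last $\lceil\kappa n\rceil$ indices. Output the mean under $q_i^{\rm mix}(\cdot\mid x)$ of the label clipped to $[-T,T]$. This learner is equivariant. By Pinsker's inequality, its mean squared distance from the Bayes estimator based on $i-1$ samples is at most
$$CT^2\big(\mathbb Ee(f^*(x))+o(1)\big)/\kappa+C/T^2 .$$

For an integer $L\ge2$, set $\kappa=1/L$. Choose $T$ large, and then choose the partition fine. For all $d\ge d_L$, the resulting learner has risk at most $\mathcal R^*_{n-\lceil n/L\rceil}+1/L$ on the class above. Take the $d_L$ increasing, and use the $L$-th learner when $d_L\le d<d_{L+1}$. This proves the first claim. The second follows from Theorem 4, since $n'/d\to\psi$. ∎

### C.4 Proof of Corollary 6

It suffices to consider $Q$ with $\mathcal C(Q)$ bounded. By Lemma 8(i), conditioning on $\|x\|$ has a vanishing effect on bounded functions of $f^*$.

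Let $\chi$ be bounded and Lipschitz. Put $z=\langle\beta,x\rangle$ and $h=\chi(z,\zeta_d)-\mathbb E[\chi(z,\zeta_d)\mid z]$. Since $\mathbb E\varphi'=0$, we have $\|\mathbb E\nabla\zeta_d\nabla\zeta_d^\top\|\le C/N$. The Gaussian Poincaré inequality, applied given $z$, shows that
$$\|\mathbb E[h\mid z,P_{V_\delta}x]\|^2\le C\dim V_\delta/N\to0 .$$
By Lemma 8(ii), $\|\mathbb E[h\mid\xi_Q]\|\to0$ uniformly in $Q$.

Apply this to the cell probabilities of $[y]$ and to truncations of $f^*$, and use the central limit theorem for $\zeta_d$. It follows that $\mathcal J(Q)$ and $\mathcal E(Q)$ converge uniformly to their scalar versions at $q=\beta^\top Q\beta$.

Moreover, $\mathcal C(Q)\ge\mathcal C(q)$, with equality for $Q=q\beta\beta^\top$. The scalar functions are continuous, and the scalar risk is nonincreasing in $q$. So $\mathcal E_-(\psi)$ and $\mathcal E_+(\psi)$ both equal the scalar risk at the largest minimizer, and Theorem 4 applies. ∎
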